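# The Optimal Rate of Dispersion Bias Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg, Papanicolaou and Shkolnik showed that $n\ge2$ observations of $p$ securities suffice to remove the optimization bias of a one-factor minimum variance portfolio as $p\uparrow\infty$. They conjectured that its mean square decays like $1/p$. We prove that, under their assumptions, no estimator achieves this rate for any $n$. With Gaussian factor returns and pairwise independent specific returns having four moments, the optimal rate is $p^{-n/(n+4)}$. When all factor and specific returns are independent Gaussians, it is $p^{-n/4}$ for $n=2,3$, $(\log p)/p$ for $n=4$, and $1/p$ for $n\ge5$. In this second model we find the exact minimax constant for $n\le4$. The same rates govern the expected out-of-sample variance, and they extend to $q<n$ factors with $n-q+1$ in place of $n$.

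## 1. Introduction

In a factor model with dispersed loadings, an investor who knows the covariance matrix can hold a fully invested portfolio of $p$ securities with variance of order $1/p$. An investor who estimates the matrix by PCA from a fixed number $n$ of observations is left with variance of order one. Goldberg, Papanicolaou & Shkolnik (2022), hereafter GPS, trace this failure to excess dispersion in the leading sample eigenvector, and their correction drives the variance to zero. Their Conjecture 1 asserts that it restores the order $1/p$ in expectation, for every $n\ge2$, if the specific returns have six moments. (Numbered references to GPS are to the version of March 8, 2020.)

We determine the best rate that any method can achieve. The obstacle is a quiet market. If the vector of realized factor returns has length $r$, the dispersion of the betas contributes order $r^2$ to the cross-sectional variance of returns. The hedge depends on the reciprocal of this contribution, which is lost in sampling noise when $r^2<p^{-1/2}$. That event has probability of order $p^{-n/4}$.

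GPS require only pairwise independence of the specific returns. This fixes the mean square of the sampling noise but allows the noise to concentrate on quiet markets. A distortion of size $r^2$ on an event of probability $r^n$ is then possible whenever $r^{n+4}\lesssim1/p$. This suggests the rate $p^{-n/(n+4)}$. We prove that both heuristics are sharp.

### 1.1. Our contributions

Take $q<n$ factors with Gaussian returns and put $\nu=n-q+1$. The table gives the optimal order of the expected squared factor exposure, and of the expected out-of-sample variance, under the assumptions of Section 2.2.

| Specific returns | $\nu=2,3$ | $\nu=4$ | $\nu\ge5$ |
|---|---|---|---|
| Pairwise independent, four moments | $p^{-\nu/(\nu+4)}$ | $p^{-1/2}$ | $p^{-\nu/(\nu+4)}$ |
| I.i.d. Gaussian, independent of the factors | $p^{-\nu/4}$ | $(\log p)/p$ | $1/p$ |

The lower bounds apply to every function of the data. Each holds along a subsequence of $p$ in one fixed market, as a refutation of the conjecture requires. The upper bounds come from one explicit portfolio, with a different tuning for each row. In particular, in the Gaussian model, $q+4$ observations are necessary and sufficient for the order $1/p$.

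For the one-factor Gaussian model with $n\le4$, we also identify the minimax constant. It is attained by a smooth modification of the James–Stein shrinkage factor.

### 1.2. Related literature

Shkolnik (2022) and Goldberg & Kercheval (2023) interpret the GPS correction as James–Stein estimation, and Gurdogan & Kercheval (2022) allow several shrinkage targets. Gurdogan & Shkolnik (2024) remove the bias for $q$ factors. They leave convergence rates open and report simulations consistent with the order $1/p$. As described there, Lee & Shkolnik (2024) derive central limit theorems for the one-factor estimator. Limits in law do not detect the rare events that determine our rates. Ding, Li & Zheng (2021) and Chang, Ding, Shi & Zhang (2026) study portfolio risk when $n$ also grows.

The missing moments of ratio estimators, and their repair by modifying the denominator, are familiar in measurement error models (Fuller 1987). Beta shrinkage goes back to Vasicek (1973). Our lower bounds use Le Cam's comparison of nearby models (Tsybakov 2009) and the Hunt–Stein idea of a nearly invariant prior (Kiefer 1957). The pairwise independent examples use the complex product of Salem & Zygmund (1947) and the classical parity construction; see Benjamini, Gurel-Gurevich & Peled (2012).

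## 2. Problem formulation

Let $\mathrm e\in\mathbb R^p$ be the vector of ones and $z=\mathrm e/\sqrt p$. For a $p\times q$ matrix $B$ of loadings, a portfolio $w$ with $\mathrm e^\top w=1$ has true variance
$$\mathrm V^2(w)=|B^\top w|^2+\delta^2|w|^2 .$$
A *rule* assigns, for every $p$, such a portfolio to the observed returns. It may be randomized. Matrix norms are spectral, and constants implicit in $\lesssim$ and $\asymp$ do not depend on $p$.

### 2.1. The optimization bias

When $q=1$, write $B=\beta$ and $b=\beta/|\beta|$. For a unit vector $h\ne\pm z$, the optimization bias of GPS is
$$\mathscr E_p(h)=\frac{\langle b,z\rangle-\langle b,h\rangle\langle h,z\rangle}{1-\langle h,z\rangle^2}=\frac{\sqrt p}{|\beta|}\,\beta^\top w_h,\qquad w_h=\frac{z-\langle h,z\rangle h}{\sqrt p\,(1-\langle h,z\rangle^2)} .\tag{1}$$
Here $\mathrm e^\top w_h=1$. Conversely, every fully invested $w$ is some $w_h$: take $h\perp w$ in a plane containing $z$ and $w$. Since $|\beta|\asymp\sqrt p$ below, bounds on the exposure $\beta^\top w$ of rules are equivalent to bounds on the optimization bias of eigenvector estimators.

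### 2.2. Model and assumptions

Fix $n>q\ge1$. We observe the $p\times n$ matrix
$$\mathbf Y=B\mathrm X^\top+\mathbf Z .$$
The rows $B_i\in\mathbb R^q$ of $B$ and $Z^i\in\mathbb R^n$ of $\mathbf Z$ are the first $p$ terms of infinite sequences. Factor volatilities are absorbed in $B$.

**Assumption 2.1.** *The $n\times q$ matrix $\mathrm X$ has independent standard normal entries. The loadings are deterministic, and*
$$m_p=\frac1p\sum_{i\le p}B_i\to m\ne0,\qquad C_p=\frac1p\sum_{i\le p}(B_i-m_p)(B_i-m_p)^\top\to C\succ0 .$$

**Assumption 2.2.** *The vectors $Z^i$ are pairwise independent, identically distributed and uncorrelated with $\mathrm X$. They have mean zero, covariance $\delta^2I$ with $\delta>0$, and finite fourth moments. The columns of $\mathbf Z$ are equal in law.*

A market satisfying both assumptions is *admissible*. It is *Gaussian* if, in addition, the $Z^i$ are i.i.d. with law $P_0=N(0,\delta^2I)$ and their sequence is independent of $\mathrm X$.

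For $q=1$ and $m>0$, admissible markets satisfy Assumptions 2.1–2.3 of GPS. As in GPS, admissibility requires neither independent dates nor independence of $\mathrm X$ from the whole of $\mathbf Z$.

Let $r=r(\mathrm X)$ be the smallest singular value of $\mathrm X$, and recall that $\nu=n-q+1$. Appendix C shows that
$$\mathrm P(r\le\epsilon)\asymp\epsilon^\nu\quad(0<\epsilon\le1),\qquad \rho_p:=\mathrm E\min\Big(1,\frac1{pr^4}\Big)\asymp\begin{cases}p^{-\nu/4},&\nu<4,\\ (\log p)/p,&\nu=4,\\ 1/p,&\nu>4.\end{cases}\tag{2}$$

## 3. Lower bounds

**Theorem 3.1.** *Fix $n>q$, $m\neq0$, $\delta>0$ and any rule $w$. For Lebesgue almost every $C\succ0$, there is a Gaussian market with parameters $(m,C,\delta)$ in which*
$$\limsup_{p\uparrow\infty}\ \rho_p^{-1}\,\mathrm E|B^\top w|^2>0 .$$

Pairwise independence costs a further power of $p$, even with Gaussian marginals.

**Theorem 3.2.** *Fix $n>q$, $m\neq0$, $\delta>0$ and any rule $w$. For Lebesgue almost every $C\succ0$, there is an admissible market with parameters $(m,C,\delta)$ in which*
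$$\limsup_{p\uparrow\infty}\ p^{\nu/(\nu+4)}\,\mathrm E|B^\top w|^2>0 .$$
*In this market each $Z^i$ has law $P_0$ and is independent of $\mathrm X$.*

The proofs are in Appendix A.

**Corollary 3.3.** *For every $n\ge2$, Conjecture 1 of GPS is false, and it remains false if their estimator is replaced by any other. For $n\le4$, this is so even when only Gaussian markets are allowed.*

*Proof.* Take $q=1$ and $m>0$, and combine (1) and (2) with the two theorems. The specific returns have moments of all orders. ∎

One might try to rescue the conjecture by requiring pairwise independence conditionally on $\mathrm X$. This does not suffice.

**Proposition 3.4.** *Let $q=1$ and $n\ge2$, and let $(\beta_i)$ be a bounded sequence satisfying Assumption 2.1. There is an admissible market with these loadings such that:*

1. *for all $i\ne j$, the vectors $\mathrm X,Z^i,Z^j$ are mutually independent and Gaussian;*
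2. *$p\,\mathrm E(\beta^\top w)^2\to\infty$ for every rule whose exposure tends to zero in probability in all Gaussian markets.*

**Remark 3.5.** The GPS estimator $h_\tau$ also has a more elementary defect. Its denominator can vanish, so that $\mathrm E|\mathscr E_p(h_\tau)|=\infty$ in every Gaussian market for all large $p$ (Appendix C). Truncation repairs this defect but cannot evade the bounds above.

## 4. Optimal bias correction

Define the equally weighted return, the centered data and its $n\times n$ Gram matrix by
$$\bar y=\mathbf Y^\top\mathrm e/p,\qquad \mathbf Y_c=(I-zz^\top)\mathbf Y,\qquad H=\mathbf Y_c^\top\mathbf Y_c/p .$$
Let $A=H-\lambda_{\min}(H)I$. For $\eta>0$, obtain $A_\eta$ from $A$ by raising every eigenvalue below $\eta$ to $\eta$. Set
$$w^\eta=(\mathrm e-\mathbf Y_cA_\eta^{-1}\bar y)/p .$$
Subtracting $\lambda_{\min}(H)$ removes the excess dispersion, in the spirit of GPS. The floor $\eta$ limits the hedge in quiet markets.

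**Theorem 4.1.** *Fix $n>q$.*

*(a) If $\eta=p^{-2/(\nu+4)}$, then $\mathrm E\,\mathrm V^2(w^\eta)=O(p^{-\nu/(\nu+4)})$ in every admissible market.*

*(b) If $\eta=p^{-1/2}$, then $\mathrm E\,\mathrm V^2(w^\eta)=O(\rho_p)$ in every Gaussian market.*

With Section 3, this establishes the table in Section 1.1. The rule in (b) does not use the value of $q$.

To obtain exact constants for $q=1$, we replace the floor by a smooth function. With $\phi$ the standard normal density, put
$$\mu_j(t)=\int_0^\infty u^{n/2-1+j}\phi(t-u)\,du,\qquad D=\frac{\mu_2}{\mu_1},\qquad \kappa_n=\int_{\mathbb R}\Big(\mu_0-\frac{\mu_1^2}{\mu_2}\Big)dt .$$
Let $\hat x=\bar y/|\bar y|$ and $\eta=\sqrt{2n/((n-1)p)}$, and define
$$\hat\delta^2=\frac{\operatorname{tr}H-\hat x^\top H\hat x}{n-1},\qquad T=\frac{\hat x^\top H\hat x-\hat\delta^2}{\eta\hat\delta^2},\qquad w^*=\frac1p\Big(\mathrm e-\frac{\mathbf Y_c\bar y}{\eta\hat\delta^2D(T)}\Big).\tag{3}$$

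**Theorem 4.2.** *Let $q=1$. We have $0<\kappa_n<\infty$ for $n=2,3$. Set*
$$\mathcal R_p=\frac{\kappa_n\,m^2}{\Gamma(n/2)}\Big(\frac{n\,\delta^4}{2(n-1)C^2p}\Big)^{n/4}\quad(n=2,3),\qquad \mathcal R_p=\frac{m^2\delta^4\log p}{3C^2p}\quad(n=4).$$

*(a) For $n\in\{2,3,4\}$, every Gaussian market has $\mathrm E\,\mathrm V^2(w^*)\sim\mathrm E(\beta^\top w^*)^2\sim\mathcal R_p$.*

*(b) For $n\in\{2,3,4\}$ and every rule $w$,*
$$\sup_{\text{Gaussian markets}}\ \limsup_{p\uparrow\infty}\ \mathrm E(\beta^\top w)^2/\mathcal R_p\ \ge1 .$$

*(c) For $n\ge5$, every Gaussian market has $\mathrm E\,\mathrm V^2(w^*)=O(1/p)$ and*
$$p\,\mathrm E(\beta^\top w^*)^2\to\frac{\delta^2(1+m^2/C)}{n-2}+\frac{2n\,m^2\delta^4}{(n-1)(n-2)(n-4)\,C^2}.\tag{4}$$

The proof is in Appendix B. For $n\ge5$ we claim optimality of the order only.

**Remark 4.3.** The eigenvector estimator corresponding to $w^*$ is $h^*\propto|\bar y|\,\mathrm e+c\,\mathbf Y_c\hat x$, where $c=\eta\hat\delta^2D(T)/\hat x^\top H\hat x$. Replacing $D(T)$ by $T$ gives the James–Stein factor $c=1-\hat\delta^2/\hat x^\top H\hat x$. The function $D$ is positive, and $D(t)-t\to0$ as $t\uparrow\infty$.

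## 5. Numerical comparison

The experiments of GPS correspond to $n=50$, $m=0.16$, $C=0.08^2$ and $\delta=0.5$. For these values, (1) and (4) give $p\,\mathrm E\,\mathscr E_p^2(h^*)\to1.942$. Their Table 4 reports sample means for $h_\tau$ that fall from $2.036$ at $p=500$ to $1.953$ at $p=8000$. The estimators differ, so this is only a consistency check. Those experiments use a Gaussian market with $n\ge5$, the one case in our table where the conjectured order is attainable.

## A. Proofs

### A.1. Two markets with the same data

Let $\Pi_C$ be the prior under which the $B_i$ are i.i.d. $N(m,C)$, independently of $(\mathrm X,\mathbf Z)$. Almost every draw satisfies Assumption 2.1 with limits $(m,C)$.

For an $n\times q$ matrix $x$, let $v$ be a unit eigenvector for the smallest eigenvalue of $x^\top x$, so that $|xv|=r(x)$. For $t>0$, put
$$Q_{x,t}=N(0,\ \delta^2I+t\,xvv^\top x^\top).$$

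**Lemma A.1.** *Let $\mathcal C$ be a compact set of positive definite matrices with positive Lebesgue measure. There are $c,t_0\in(0,1]$ such that the following holds for all $p$, $w$, $x$ and $t\le t_0$. Let $\pi(C,Q)$ be the probability that $|B^\top w|\ge ct$ when $\mathrm X=x$, $B\sim\Pi_C$ and the $Z^i$ are i.i.d. with law $Q$. Then the average over $C\in\mathcal C$ of $\pi(C,Q_{x,t})+\pi(C,P_0)$ is at least $3/8$.*

*Proof.* Put $C'=C+tvv^\top$. Call $C\in\mathcal C$ good if $C'\in\mathcal C$ and $|v^\top C^{-1}m|\ge c_1$.

For small $t_0$, the first condition excludes at most $1/8$ of $\mathcal C$, by continuity of translation in $L^1$. For small $c_1$, so does the second. Indeed, inversion is a diffeomorphism, and the functional $W\mapsto v^\top Wm$ on symmetric matrices has norm at least $|m|/\sqrt2$. Both statements are uniform in $v$.

Fix a good $C$. Take $B\sim\Pi_C$, $Z^i\sim P_0$ and standard normals $g_i$, all independent. Set
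$$B_i'=B_i+\sqrt t\,g_iv,\qquad Z'^i=Z^i+\sqrt t\,g_i\,xv .$$
Then $B'x^\top+\mathbf Z=Bx^\top+\mathbf Z'$. The left side is data from the model $(C',P_0)$ and the right side is data from $(C,Q_{x,t})$. The rule chooses the same $w$ in both.

Given $(B',\mathbf Z,w)$, the vector $B^\top w$ is Gaussian. Because $\mathrm e^\top w=1$, its mean is $F=m+CC'^{-1}(B'^\top w-m)$. Therefore
$$C^{-1}F-C'^{-1}B'^\top w=(C^{-1}-C'^{-1})m=t\,(v^\top C^{-1}m)\,C'^{-1}v .$$
It follows that $\max(|F|,|B'^\top w|)\ge ct$, with $c$ depending only on $\mathcal C$ and $m$. By symmetry, $|B^\top w|\ge|F|$ with conditional probability at least $1/2$. Hence $\pi(C,Q_{x,t})+\pi(C',P_0)\ge1/2$. Integrate over the good $C$, noting that $C\mapsto C'$ preserves measure. ∎

### A.2. Proof of Theorem 3.1

Suppose the theorem fails. Then the Borel set of $C$ for which $\mathrm E|B^\top w|^2=o(\rho_p)$ for $\Pi_C$-almost every $B$ has positive measure. Choose $\mathcal C$ inside it.

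Let $\varphi_p=\min(1,1/(pr^4))$. Given $\mathrm X=x$, apply Lemma A.1 with $t=t_1\sqrt{\varphi_p}$. The Kullback–Leibler divergence of $Q_{x,t}^{\otimes p}$ from $P_0^{\otimes p}$ is at most
$$p\,(tr^2/\delta^2)^2/4\le t_1^2/(4\delta^4).$$
For a small constant $t_1\le t_0$, Pinsker's inequality bounds their total variation distance by $1/8$. Thus $\pi(C,P_0)$ averages at least $1/8$, for every $x$.

Consequently the ratio
$$\mathrm E\big[\min(|B^\top w|^2,\varphi_p)\,\big|\,B\big]/\rho_p$$
has mean at least $c^2t_1^2/8$ when $C$ is uniform on $\mathcal C$ and $B\sim\Pi_C$. But it lies in $[0,1]$ and tends to zero almost surely, a contradiction. ∎

### A.3. Proof of Theorem 3.2

We construct pairwise independent noise that imitates $Q_{x,t}$ in quiet markets.

**Lemma A.2.** *For each $t\in(0,1]$ there are integers $p_k\uparrow\infty$, a constant $c_0>0$, and noise satisfying Assumption 2.2 with the following properties. Each $Z^i$ has law $P_0$ and is independent of $\mathrm X$. For all large $k$, all $x$ in*
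$$\Omega_k=\{x:r(x)\le\epsilon_k\},\qquad\epsilon_k=c_0\,p_k^{-1/(\nu+4)},$$
*and all Borel sets $S$,*
$$\mathrm P\big((Z^i)_{i\le p_k}\in S\mid\mathrm X=x\big)\ge\tfrac12\big(Q_{x,t}^{\otimes p_k}(S)-\tfrac18\big).\tag{5}$$

*Proof.* Let $f_x=dQ_{x,t}/dP_0-1$. Put $\alpha=tr^2/\delta^2$ and let $y$ be the coordinate along $xv$, divided by $\delta$. Then
$$1+f_x=(1+\alpha)^{-1/2}\exp\Big(\frac{\alpha y^2}{2(1+\alpha)}\Big).$$
Differentiating in $\alpha$ gives $|f_x|\le\alpha(1+y^2)\exp(\alpha y^2/2)$. Hence, for each $j$ and all sufficiently small $r(x)$,
$$\|f_x\|_{L^j(P_0)}\lesssim r(x)^2 .\tag{6}$$

*Construction.* Let $\zeta=(\zeta_i^+,\zeta_i^-)_{i\ge1}$ be an array of independent draws from $P_0$, independent of $\mathrm X$. We will choose signs $\omega_i$ and set $Z^i=\zeta_i^{\omega_i}$. Let $s_i(x)$ be $f_x(\zeta_i^+)-f_x(\zeta_i^-)$, clipped to $[-1,1]$.

Take $p_0=0$ and let $p_k$ grow so fast that $p_{k-1}\epsilon_k^2\to0$. Split the indices into blocks $I_k=(p_{k-1},p_k]$, and define
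$$\Lambda_k^2=c_2\,p_k\epsilon_k^4,\qquad J_k(x)=\mathbf 1\Big\{\sum_{i\in I_k}s_i(x)^2\le\Lambda_k^2\Big\}.$$
By (6) and Markov's inequality, we can fix $c_2$ so that $\mathrm P(J_k(x)=0)\le1/16$ on $\Omega_k$ for all small $c_0$. Write $\pi_k=\mathrm P(\mathrm X\in\Omega_k)$. By (2), $\Lambda_k^2\pi_k\lesssim c_0^{\nu+4}$. Choose $c_0$ so small that $\Lambda_k^2\pi_k\le1/6$ and $\pi_k\le1/2$ for all $k$.

Given $(\mathrm X,\zeta)$, draw the blocks of signs independently, as follows.

- If $\mathrm X\in\Omega_k$, draw a fair sign $\sigma_k$. Then draw the $\omega_i$, $i\in I_k$, independently with means $\sigma_kJ_k(\mathrm X)s_i(\mathrm X)$.
- If $\mathrm X\notin\Omega_k$, give $(\omega_i)_{i\in I_k}$ the following density with respect to the uniform law:
$$1+\frac{\Lambda_k^2}{1-\pi_k}\int_{\Omega_k}J_k(x)\Big[\operatorname{Re}\prod_{i\in I_k}\Big(1+\sqrt{-1}\,\frac{\omega_is_i(x)}{\Lambda_k}\Big)-1\Big]\mathrm P(\mathrm X\in dx).\tag{7}$$

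When $J_k(x)=1$, the product has modulus at most $\exp(1/2)<2$. So (7) is at least $1-3\Lambda_k^2\pi_k/(1-\pi_k)\ge0$. The bracket contains only monomials in distinct $\omega_i$ of positive even degree. Thus (7) is a probability density under which each sign is fair.

*Pairwise independence.* In both cases $\omega_i$ is fair given $(\mathrm X,\zeta)$. Hence $Z^i\sim P_0$ independently of $\mathrm X$, and signs in different blocks are uncorrelated given $\zeta$.

For distinct $i,j\in I_k$, the first case contributes
$$\int_{\Omega_k}J_k(x)s_i(x)s_j(x)\,\mathrm P(\mathrm X\in dx)$$
to $\mathrm E(\omega_i\omega_j\mid\zeta)$. The quadratic terms of (7) contribute exactly the negative of this. So any two signs are independent and fair given $\zeta$, and $(Z^i,Z^j)\sim P_0\otimes P_0$. The construction commutes with permutations of the dates, so the columns of $\mathbf Z$ are equal in law.

*Proof of (5).* Condition on $\mathrm X=x\in\Omega_k$ and on the event $\sigma_k=1$, which has probability $1/2$. The sets $\Omega_j$ decrease, so all blocks up to $I_k$ fall in the first case. We can therefore couple $(\omega_i)_{i\le p_k}$ with signs that, given $\zeta$, are independent with means $s_i(x)$. The coupling fails with probability at most
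$$\mathrm P(J_k(x)=0)+\sum_{i\le p_{k-1}}\mathrm E|s_i(x)|\le\tfrac1{16}+O(p_{k-1}\epsilon_k^2).$$

The new signs produce i.i.d. rows. Since $s_i$ is antisymmetric in $(\zeta_i^+,\zeta_i^-)$, their density with respect to $P_0$ is $1+\mathrm E(s_i(x)\mid\zeta_i^+=\cdot\,)$. Without clipping, this would be $1+f_x$. Clipping changes it in $L^1$ by at most
$$\mathrm E|f_x(\zeta_i^+)-f_x(\zeta_i^-)|^j\lesssim\epsilon_k^{2j},$$
which is $o(1/p_k)$ if $2j>\nu+4$. The conditional law of the rows is thus eventually within $1/8$ of $Q_{x,t}^{\otimes p_k}$ in total variation. ∎

Suppose Theorem 3.2 fails. As before, choose $\mathcal C$ so that, for $C\in\mathcal C$ and $\Pi_C$-almost every $B$,
$$\mathrm E|B^\top w|^2=o(p^{-\nu/(\nu+4)})$$
under Gaussian noise and under the noise of Lemma A.2 for each $t\in\{1,\frac12,\frac13,\dots\}$. Fix such a $t\le t_0$. Write $\mathrm P_1$ for the corresponding law and $\mathrm P_2$ for the Gaussian one.

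At $p=p_k$, let $S_k=\{|B^\top w|\ge ct\}$. Lemma A.1 and (5) show that
$$2\,\mathrm P_1(S_k\mid B,\ \mathrm X\in\Omega_k)+\mathrm P_2(S_k\mid B,\ \mathrm X\in\Omega_k)$$
has prior mean at least $1/4$ for large $k$. Since $\pi_k\asymp p_k^{-\nu/(\nu+4)}$, Markov's inequality shows that this bounded quantity tends to zero almost surely. This is a contradiction. ∎

### A.4. Proof of Proposition 3.4

Fix $\delta'<\delta$ with $(\delta/\delta')^n<2$. For $\lambda\in(0,1)$, let
$$Q_i=N\big(-(1-\lambda)(\beta_i-m)\mathrm X,\ \delta'^2I\big).$$
The density of $N(a,\delta'^2I)$ with respect to $P_0$ is at most $(\delta/\delta')^n\exp\{|a|^2/(2\delta^2-2\delta'^2)\}$. As the $\beta_i$ are bounded, there is $\epsilon>0$ such that $Q_i\le2P_0$ for all $i$ and $\lambda$ whenever $|\mathrm X|\le\epsilon$.

Independently of $\mathrm X$, draw $\lambda$ uniformly and assign an independent fair sign to each binary digit. Let $\omega_i$ be the product of the signs of the nonzero digits of $i$. The $\omega_i$ are pairwise independent and fair, and $\mathrm P(\omega_1=\dots=\omega_p=1)\ge1/(2p)$.

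Given $(\mathrm X,\lambda,\omega)$, draw the rows independently. If $|\mathrm X|>\epsilon$, use $P_0$. Otherwise use $Q_i$ when $\omega_i=1$ and $2P_0-Q_i$ when $\omega_i=-1$. Given $(\mathrm X,\lambda)$, any two rows have law $P_0\otimes P_0$. With the symmetry in the dates, this proves admissibility and the first claim.

Given $\lambda$, on the event $\{|\mathrm X|\le\epsilon,\ \omega_1=\dots=\omega_p=1\}$, the data are those of the Gaussian market with loadings $\lambda\beta+(1-\lambda)m\,\mathrm e$ and volatility $\delta'$, conditioned on $|\mathrm X|\le\epsilon$. So $\lambda\beta^\top w+(1-\lambda)m\to0$ in conditional probability. By Fatou's lemma,
$$\liminf_p\ p\,\mathrm E(\beta^\top w)^2\ge\tfrac12\,\mathrm P(|\mathrm X|\le\epsilon)\int_0^1\frac{m^2(1-\lambda)^2}{\lambda^2}\,d\lambda=\infty .\qquad∎$$

### A.5. Proof of Theorem 4.1

*Decomposition.* For large $p$, the matrix $U=(I-zz^\top)BC_p^{-1/2}/\sqrt p$ has orthonormal columns orthogonal to $z$. Put
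$$G=\mathbf Z^\top U/\sqrt p,\qquad K=\mathrm XC_p^{1/2}+G,\qquad\tilde m=C_p^{-1/2}m_p,\qquad\gamma=\mathbf Z^\top\mathrm e/p-G\tilde m .$$
Since $K=\mathbf Y^\top U/\sqrt p$, we have
$$\bar y=K\tilde m+\gamma,\qquad H=KK^\top+W,\qquad W=\mathbf Z^\top(I-zz^\top-UU^\top)\mathbf Z/p .\tag{8}$$
Any portfolio of the form $w=(\mathrm e-\mathbf Y_ca)/p$ satisfies
$$B^\top w=C_p^{1/2}(\tilde m-K^\top a),\qquad p|w|^2=1+a^\top Ha .\tag{9}$$
For $a=A_\eta^{-1}\bar y$ and $M=I-K^\top A_\eta^{-1}K$, this gives
$$\mathrm V^2(w^\eta)\lesssim\|M\|^2+|K^\top A_\eta^{-1}\gamma|^2+(1+a^\top Ha)/p .\tag{10}$$

Let $\xi=2\|W-\delta^2I\|/\eta$, and let $k$ be the smallest singular value of $K$. Because $KK^\top$ is singular, Weyl's inequality gives $|\lambda_{\min}(H)-\delta^2|\le\xi\eta/2$. Hence $\|A-KK^\top\|\le\xi\eta$ and $KK^\top\preceq(1+\xi)A_\eta$. It follows that
$$\|A_\eta^{-1/2}K\|^2\le1+\xi,\qquad\|M\|\le\max(1,\xi).\tag{11}$$

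If $k>0$, let $L=K(K^\top K)^{-1}$ and $\Theta=A_\eta-KK^\top$. Then $\|L\|=1/k$, $\|\Theta\|\le(1+\xi)\eta$ and $A_\eta^{-1}K=L-A_\eta^{-1}\Theta L$. Therefore
$$\|A_\eta^{-1}K\|\le(2+\xi)/k,\qquad M=K^\top A_\eta^{-1}\Theta L .\tag{12}$$

*Part (a).* Let $y_1=\|\mathbf Z^\top\mathbf Z/p-\delta^2I\|$ and $y_2=\|\mathbf Z^\top\mathbf Z/p-W\|$. Pairwise independence and four moments give $\mathrm Ey_1^2\lesssim1/p$ and $\mathrm Ey_2\lesssim1/p$. Also $y_2\le\delta^2+y_1$, so $y_2^2\le2\delta^2y_2+y_1^2$. Since $\|G\|^2+|\gamma|^2\lesssim y_2$, we obtain
$$\mathrm E\big(\|G\|^2+|\gamma|^2+|\gamma|^4\big)\lesssim1/p,\qquad\mathrm E\xi^2\lesssim1/(p\eta^2)\le1.\tag{13}$$

Only two moments of $\xi$ are available, so we need a bound on $M$ that is linear in $\xi$. Suppose $\xi\le1$ and $k^2\ge2\eta$. The top $q$ eigenvalues of $A$ are then at least $\eta$, and the rest are at most $\xi\eta$. Let $\Pi$ project onto the span of the eigenvectors for the rest. Then
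$$A_\eta-A=(A_\eta-A)\Pi,\qquad\|\Pi KK^\top\|\le2\xi\eta .$$
From $L=KK^\top L(K^\top K)^{-1}$ we get $\|\Pi L\|\le2\xi\eta/k^3\le\xi/k$. Hence $\|\Theta L\|\le2\xi\eta/k$, and (12) gives $\|M\|\le3\xi$. With (11), in all cases,
$$\|M\|^2\le9\xi^2+\mathbf 1\{k^2<2\eta\}.$$

If $k^2<2\eta$, then $r\lesssim\sqrt\eta$ or $\|G\|^2>\eta$. By (2) and (13), $\mathrm E\|M\|^2\lesssim\eta^{\nu/2}+1/(p\eta^2)$.

For the other terms of (10), use (11) and $H\preceq(1+\xi+\delta^2/\eta)A_\eta$ to obtain
$$|K^\top A_\eta^{-1}\gamma|^2\le(1+\xi)|\gamma|^2/\eta,\qquad a^\top Ha\lesssim(\xi+1/\eta)(1+\xi+|\gamma|^2/\eta).$$
By (13) and Cauchy–Schwarz, their means are $O(1/(p\eta^2))$ and $O(1/\eta)$. Thus $\mathrm E\,\mathrm V^2\lesssim\eta^{\nu/2}+1/(p\eta^2)$. For the stated $\eta$, both terms equal $p^{-\nu/(\nu+4)}$.

*Part (b).* Write $R=O_*(S)$ if each absolute moment of $R/S$, conditional on $\mathrm X$, is bounded uniformly in $\mathrm X$ and in large $p$. Such bounds can be multiplied, by Hölder's inequality.

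In a Gaussian market with $\eta=p^{-1/2}$, we have $\xi=O_*(1)$ and $\|G\|+|\gamma|=O_*(\eta)$. In particular, $r^2+\eta=O_*(k^2+\eta)$. Using (11) when $k^2\le\eta$ and (12) otherwise,
$$\|M\|=O_*\Big(\frac{\eta}{r^2+\eta}\Big),\qquad\|A_\eta^{-1}K\|^2=O_*\Big(\frac1{r^2+\eta}\Big).$$
Consequently $a^\top Ha=|K^\top a|^2+a^\top Wa=O_*(1+1/(r^2+\eta))$. By (10),
$$\mathrm E(\mathrm V^2\mid\mathrm X)\lesssim\frac{\eta^2}{(r^2+\eta)^2}+\eta^2\le\min\Big(1,\frac1{pr^4}\Big)+\frac1p .$$
Take expectations and apply (2). ∎

## B. Asymptotic constants

Here $q=1$, $\eta$ is as in (3), and $N$ denotes a standard normal variable.

### B.1. Proof of Theorem 4.2(a) and (c)

The rule $w^*$ is unchanged when the data are rescaled, so take $\delta=1$. In the notation of (8), now put
$$k=\hat x^\top K,\qquad\tilde u=k^2/\eta,\qquad u=C_pr^2/\eta,\qquad\hat D=\hat\delta^2D(T).$$
Since $K\tilde m+\gamma$ is parallel to $\hat x$, we have $|K-k\hat x|=O_*(p^{-1/2})$. Therefore $\sqrt{\tilde u}=\sqrt u+O_*(p^{-1/4})$ and $1+u=O_*(1+\tilde u)$.

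The matrix $pW$ is Wishart with $p-2$ degrees of freedom and is independent of $(\mathrm X,K,\gamma)$, hence of $\hat x$. It follows that $\hat\delta^{\pm2}=O_*(1)$ and $\hat\delta^2\to1$ in probability. Moreover,
$$\hat\delta^2T=\tilde u+\Delta,\qquad\Delta=\frac{\chi^2_{p-2}-\chi^2_{(p-2)(n-1)}/(n-1)}{p\eta}+O_*(p^{-1/2}).$$
The two chi-squared variables are independent of each other and of $(\mathrm X,K,\gamma)$. Thus $\Delta=O_*(1)$, and the choice of $\eta$ gives $\Delta\Rightarrow N$.

Appendix C shows that
$$|D(t)-t|\lesssim1+t_-,\qquad D(t)\gtrsim\frac{1+t_+}{1+t_-},\qquad\lim_{t\uparrow\infty}(D(t)-t)=0 .\tag{14}$$
As $T_-\le|\Delta|/\hat\delta^2$, we deduce that $\hat D-\tilde u=O_*(1)$ and $1/\hat D=O_*(1/(1+\tilde u))$. Using $|\bar y|=\tilde mk+\hat x^\top\gamma$ in (9) gives
$$\beta^\top w^*=m_p\Big(1-\frac{\tilde u}{\hat D}\Big)-\frac{\sqrt{C_p}\,k\,\hat x^\top\gamma}{\eta\hat D},\qquad p|w^*|^2=1+\frac{|\bar y|^2(k^2+\hat x^\top W\hat x)}{\eta^2\hat D^2}.\tag{15}$$

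The square of the second term of $\beta^\top w^*$ is $O_*(\eta/(1+u))$. Likewise $|w^*|^2=O_*(\eta^2+\eta/(1+u))$. Their means are $O((\log p)/p)$ for $n=2$ and $O(1/p)$ for $n\ge3$. For $n\le4$, both are $o(\mathcal R_p)$.

By rotation invariance, $\mathcal L_p(u)=\mathrm E[(1-\tilde u/\hat D)^2\mid\mathrm X]$ depends on $\mathrm X$ only through $u$. The estimates above supply uniform integrability and show that:

- $\mathcal L_p(u)\lesssim(1+u)^{-2}$;
- $\mathcal L_p(u)\to\mathcal L(u)=\mathrm E(1-u/D(u+N))^2$ for fixed $u$;
- $u^2\mathcal L_p(u)\to1$ as $\min(u,p)\uparrow\infty$, since then $\hat D-\tilde u\Rightarrow N$ and $\hat D/u\to1$ in probability.

With $\theta=\eta/(2C_p)$, the variable $u$ has density
$$\theta^{n/2}u^{n/2-1}\exp(-\theta u)/\Gamma(n/2).\tag{16}$$
For $n=2,3$, dominated convergence gives
$$\int_0^\infty u^{n/2-1}\exp(-\theta u)\mathcal L_p(u)\,du\to\int_0^\infty u^{n/2-1}\mathcal L(u)\,du=\int_{\mathbb R}\Big(\mu_0-\frac{2\mu_1}D+\frac{\mu_2}{D^2}\Big)dt=\kappa_n .$$
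This limit is finite and positive. For $n=4$, the first and third properties show that the left side is asymptotic to $\log(1/\theta)\sim\frac12\log p$. This proves (a).

For $n\ge5$, fix $\mathrm X$. By (15),
$$\sqrt p\,\beta^\top w^*\Rightarrow\frac{m\sqrt{2n/(n-1)}}{Cr^2}\,N+\frac{\sqrt{1+m^2/C}}r\,N',$$
where $N'$ is an independent standard normal. Also $p(\beta^\top w^*)^2=O_*(r^{-4}+r^{-2})$. Part (c) follows by dominated convergence, using $\mathrm Er^{-2}=1/(n-2)$ and $\mathrm Er^{-4}=1/((n-2)(n-4))$. ∎

### B.2. Proof of Theorem 4.2(b)

*The prior.* Draw $\log\delta$ uniformly on $[0,1]$ and, independently, $\log m$ uniformly on $[0,\ell]$. Then draw the $\beta_i$ i.i.d. $N(m,\delta^2)$. Thus $C=\delta^2$, the ratio $\mathcal R_p/m^2$ is nonrandom, and $u=r^2/\eta$ has density (16) with $\theta=\eta/2$.

Let $x_*=m\mathrm X$ and $g=-\eta\,x_*^\top\mathbf Y^\top w/|x_*|^2$. Given $(\mathbf Y,w,\mathrm X,m,\delta)$, the variable $\beta^\top w/m$ is Gaussian with mean
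$$\frac{1+\mathrm X^\top\mathbf Y^\top w/m}{1+r^2}=\frac{1-ug}{1+\eta u}.$$
For a number $F$ and a symmetric variable $S$, we have $\mathrm E\min((F+S)^2,2\tau)\ge\min(F^2,\tau)$. Hence
$$\mathrm E\big[\min((\beta^\top w/m)^2,2\tau)\mid u\big]\ge(1+\eta u)^{-2}\,\mathrm E\big[\min((1-ug)^2,\tau)\mid u\big].\tag{17}$$

*Reduction to one observation.* Reveal $x_*$. Given $(\mathrm X,m,\delta)$, the rows of $\mathbf Y$ minus $x_*$ are i.i.d. centered Gaussians. Their variance is $\delta^2(1+\eta u)$ along $x_*$ and $\delta^2$ in orthogonal directions. The corresponding mean squares are sufficient, and they equal
$$S_1=\delta^2(1+\eta u)\chi_1,\qquad S_2=\delta^2\chi_2 .$$
Here $\chi_1,\chi_2$ are independent chi-squared variables divided by their degrees of freedom, $p$ and $p(n-1)$. The direction of $x_*$ is independent of $(u,m,\delta,\chi_1,\chi_2)$. We may therefore treat $g$ as a randomized function of
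$$\log|x_*|=\log m+\tfrac12\log(\eta u),\qquad\log S_2=2\log\delta+\log\chi_2,\qquad\eta^{-1}\log(S_1/S_2)=\bar u+N_p,$$
where $\bar u=\eta^{-1}\log(1+\eta u)$ and $N_p=\eta^{-1}\log(\chi_1/\chi_2)$. By Stirling's formula and Scheffé's lemma, $N_p\to N$ in total variation.

Given $u\in I=[u_0,u_1]$, this triple is within total variation distance
$$\varepsilon_I=\frac{\log(u_1/u_0)}{2\ell}+o(1)$$
of $(\log m+\frac12\log(\eta u_0),\ 2\log\delta,\ \bar u+N)$. The $o(1)$ is uniform in $u$ and $I$. The first two coordinates are now mere randomization. So, at a cost of $\tau\varepsilon_I$ in (17), we may assume on $I$ that $g$ is a randomized function of $\bar u+N$.

*The cases $n=2,3$.* Take $I=[1/L,L]$ and $\tau=L^4$ for a constant $L>1$. Since $\bar u-u\to0$ uniformly on $I$, we may replace $\bar u$ by $u$. Clipping $g$ to $[0,L]$ does not increase the loss, and it makes the truncation inactive.

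By (16), the integral of (17) over $\{u\in I\}$ is therefore at least $\theta^{n/2}/\Gamma(n/2)$ times
$$\int_{\mathbb R}\min_{g\in\mathbb R}\int_Iu^{n/2-1}(1-ug)^2\phi(t-u)\,du\,dt-O_L(1/\ell)-o(1).$$
The double integral increases to $\kappa_n$ as $L\uparrow\infty$.

*The case $n=4$.* Fix $\epsilon\in(0,1)$ and $L>1$. Pack $[L^2,\epsilon/\eta]$ with consecutive intervals $I=[u_0,u_1]$ having $u_1=(1+\epsilon)u_0$. Their number is asymptotic to $\log p/(2\log(1+\epsilon))$. On each take $\tau=L^2/u_1^2$.

Clipping lets us assume that $u'=1/g\in I$. The map $u\mapsto\bar u$ has derivative in $[1/(1+\epsilon),1]$ on $I$. So
$$\min((1-ug)^2,\tau)\ge u_1^{-2}\min((\bar u'-\bar u)^2,L^2),$$
and the image $\bar I$ of $I$ has length at least $\epsilon u_0/(1+\epsilon)$.

Anderson's (1955) lemma says that a loss increasing in $|y-a|$, integrated against a symmetric unimodal density in $y$, is smallest at $a=0$. Apply it to $\phi\,\mathbf 1_{[-L,L]}$ at each observation $t$ with $[t-L,t+L]\subset\bar I$. With $\sigma_L^2=\mathrm E(N^2;|N|\le L)$, this gives
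$$\int_{\bar I}\mathrm E\min((\bar u'-\bar u)^2,L^2)\,d\bar u\ge(|\bar I|-2L)\,\sigma_L^2 .$$
By (16), the integral of (17) over $\{u\in I\}$ is thus at least
$$\frac{\theta^2\epsilon\exp(-\epsilon)}{(1+\epsilon)^4}\Big[\Big(\frac1{1+\epsilon}-\frac2{\epsilon L}\Big)\sigma_L^2-\frac{L^2}\ell-o(1)\Big].$$
Sum over the intervals, and choose $\epsilon$ small, then $L$ large, then $\ell$ large. The sum is eventually at least any prescribed fraction, less than one, of $\frac12\theta^2\log p=\mathcal R_p/m^2$.

*Passage to a fixed market.* In either case, for any $\epsilon'>0$ we have chosen the constants so that
$$\frac{m^2}{\mathcal R_p}\sum_I\mathrm E\big[\min((\beta^\top w/m)^2,2\tau_I)\,\mathbf 1\{u\in I\}\mid\beta,m,\delta\big]$$
has prior mean at least $1-\epsilon'$ for large $p$. By (16), this quantity is bounded uniformly in $p$ and the market. The reverse Fatou lemma yields a market in which its limit superior is at least $1-\epsilon'$. Removing the truncation proves (b). ∎

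## C. Auxiliary calculations

*Proof of (2).* Let $d_j$ be the distance from column $j$ of $\mathrm X$ to the span of the other columns. Then $d_j^2\sim\chi^2_\nu$ and $r\le\min_jd_j\le\sqrt q\,r$. This gives the first claim. The second follows from
$$\rho_p=\int_0^1\mathrm P\big(r<(py)^{-1/4}\big)\,dy\asymp\frac1p+\int_{1/p}^1(py)^{-\nu/4}\,dy .$$

*Proof of (14).* The function $D$ is continuous and positive. Integration by parts gives $\mu_2=t\mu_1+\frac n2\mu_0$. As $t\uparrow\infty$, we have $\mu_j(t)\sim t^{n/2-1+j}$, so $D(t)-t\to0$. As $t\downarrow-\infty$, the substitution $u=y/|t|$ gives $|t|D(t)\to n/2+1$. These facts imply (14).

*Proof of Remark 3.5.* Formula (23) of GPS reads
$$\mathscr E_p(h_\tau)=\frac{\langle b,z\rangle\psi^2-\langle h,z\rangle\langle h,b\rangle}{\psi^2-\langle h,z\rangle^2}.$$
Here $h$ is the leading sample eigenvector, and $1-\psi^2$ is the mean of the other $n-1$ nonzero sample eigenvalues divided by the largest.

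Let $p\ge n$ and $C_p>0$, and take $U$ as in Appendix A.5. Choose a data matrix with $h=(z+U)/\sqrt2$ whose other nonzero sample eigenvalues all equal half the largest. At this matrix the denominator is zero and the numerator is $-\langle b,U\rangle/2\ne0$. Both are smooth nearby, and the denominator has a nonzero derivative in the largest singular value. The ratio is therefore not locally integrable. Since $\mathbf Y$ has a positive continuous density, $\mathrm E|\mathscr E_p(h_\tau)|=\infty$.
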